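\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\opB}{\mathcal{B}}
\newcommand{\opT}{\mathcal{T}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\boldsymbol{\delta}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title[A short convergence proof for the two-step Newton's method]{A short convergence proof for the two-step Newton's method near deflation-one singular zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{deflation-one singularity, Newton's method, quadratic convergence, 2-factor operator}

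\begin{document}

\begin{abstract}
Lee, Li and Zhi introduced a two-step Newton's method for singular zeros of square analytic systems that become regular after one deflation, and proved that it converges quadratically. We give a short proof of their theorem. One inequality, obtained from two Taylor expansions and Weyl's bound for singular values, shows both that the second step is well defined and that the error is squared. As in the original proof, the starting point must be near the zero, the tolerance must detect the rank of the Jacobian, and the direction used in the second step must be nondegenerate. Our estimate makes the dependence on this direction explicit, which also lets us treat random directions.
\end{abstract}

\maketitle

\section{Introduction}

Let $f=[f_1,\dots,f_n]^\top$ be analytic near a zero $\xi\in\CC^n$. If the Jacobian $Df(\xi)$ is invertible, one Newton step turns a small error $\epsilon$ into an error $\bigO(\epsilon^2)$. The proof takes a few lines: multiply the new error by the Jacobian and apply Taylor's formula. If $\kappa=\dim\ker Df(\xi)$ is positive, this argument breaks down, and in general so does the conclusion.

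For $\kappa=1$, Li and Zhi \cite{LZ12,LZ22} recovered the quadratic rate by correcting the error first across the kernel and then along it. Lee, Li and Zhi \cite{LLZ23} carried this idea to arbitrary $\kappa$ for \emph{deflation-one} singular zeros, those which become regular after one round of the deflation of Leykin, Verschelde and Zhao \cite{LVZ06}. Their main theorem \cite[Theorem 12]{LLZ23} is the local quadratic convergence of the resulting iteration. We show that this theorem has a proof much like the one for regular zeros, once the Jacobian is replaced by a suitable invertible matrix.

\subsection*{Outline of results}
The method of \cite{LLZ23}, recalled as Algorithm~\ref{alg} below, refines $x$ to $x'$ and then to $x''$. The second step uses a unit vector $v$ in the numerical kernel of $Df(x)$. Let $Q$ be the orthogonal projection onto $(\im Df(\xi))^\perp$, and let $\beta(v)$ be the least singular value of
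\[
\opT(v)=Df(\xi)+Q\,D^2f(\xi)(v,\cdot).
\]
At a deflation-one zero, $\beta(v)>0$ for almost all $v\in\ker Df(\xi)$ (Lemma~\ref{lem:char}). Suppose that $x$ is near $\xi$ and that the rank tolerance is below the nonzero singular values of $Df(\xi)$. Theorem~\ref{thm:main} gives a constant $C$ such that the iteration is well defined and
\[
\|x''-\xi\|\le \frac{C}{\beta(v)}\,\|x-\xi\|^2
\qquad\text{whenever }\beta(v)>C\|x-\xi\|.
\]
This is the theorem of Lee, Li and Zhi, with the dependence on $v$ written out.

The original proof, which is the only one we know, has three stages. It compares the singular value decompositions of $Df(x)$ and $Df(\xi)$ by Wedin's theorem \cite{Wed72}. It deduces that the matrix inverted in the second step is well conditioned. It then follows the error through five Taylor expansions \cite[Lemmas 11, 13, 14]{LLZ23}. We instead apply $\opT(v)$ to the error left by an \emph{arbitrary} second step, and bound the result by the residual of that step (Lemma~\ref{lem:key}). Invertibility and the quadratic estimate are two special cases of this bound. We need no singular vectors of $Df(\xi)$, no canonical angles, and no preliminary estimate of the length of the second step. The term $Df(\xi)v$, which requires its own second-order estimate in \cite{LLZ23}, is annihilated by $Q$.

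In \cite{LLZ23} the direction is random, and the proof treats it as generic. Corollary~\ref{cor:random} supplements the theorem with precise statements about such choices. If one vector is drawn at the start and projected to each numerical kernel, local quadratic convergence holds for almost every draw. If $v$ is redrawn uniformly at each iteration, then for any $\eta>0$ and a close enough start, the $k$-th iterate has error at most $2^{1-2^k}\|x-\xi\|$ for all $k$, with probability at least $1-\eta$. Example~\ref{exm:sharp} shows that neither the factor $1/\beta(v)$ nor the failure probability can be removed in general.

\subsection*{Related works}
Bordered systems that restore quadratic convergence were constructed by Griewank \cite{Gri85} for corank one and by Shen and Ypma \cite{SY05} for higher corank. Hao, Jiang, Li and Zhi \cite{HJLZ17} gave quantified convergence results for modified Newton iterations at double and triple zeros of corank one. The first step of Algorithm~\ref{alg} is a step of the rank-$r$ Newton iteration, with $r=n-\kappa$, which Zeng \cite{Zen23} studied for nonisolated zeros.

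The matrix $\opT(v)$ is not new. It is the \emph{2-factor operator} of the $p$-regularity theory of Tret'yakov and his collaborators, and its invertibility is called \emph{2-regularity} in the direction $v$; see the survey \cite{BBL25}. The 2-factor method of that theory is a different iteration, namely Newton's method for $f+Q\,Df\cdot v$. For its implementations and for related defining systems, see Izmailov \cite{Izm15} and Brezhneva and Izmailov \cite{BI02}. We borrow the operator for the analysis only. Lemma~\ref{lem:char} is a variant of \cite[Theorems 4 and 5]{LLZ23}, and drawing both solvability and an error bound from one stability inequality is a standard device in numerical analysis. Our contribution is the inequality of Lemma~\ref{lem:key} and the proof it yields.

\subsection*{Structure of the paper}
Section~\ref{sec:prelim} fixes notation and recalls deflation. Section~\ref{sec:char} expresses the deflation-one condition through $\opT(v)$. Section~\ref{sec:newton} proves the convergence theorem and then treats random directions. Section~\ref{sec:concl} comments on extensions.

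\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Vectors carry the Euclidean norm and matrices the operator norm. Throughout, $f$ is a square system analytic near a zero $\xi\in\CC^n$, and
\[
A=Df(\xi),\qquad H=D^2f(\xi),\qquad \kappa=\dim\ker A\ge1 .
\]
We regard $H$ as a symmetric bilinear map. The orthogonal projection $Q$ onto $(\im A)^\perp$ has rank $\kappa$ and satisfies $QA=0$.

The only perturbation result we quote is Weyl's inequality \cite{Wey12}: the decreasingly ordered singular values of two $n\times n$ matrices satisfy $|\sigma_i(M)-\sigma_i(N)|\le\|M-N\|$ for all $i$.

\subsection{Deflation}
Choose $R\in\CC^{n\times(n-\kappa+1)}$ and $\bb\in\CC^{n-\kappa+1}$ so that the equations $AR\lambda=0$ and $\bb^\top\lambda=1$ have exactly one solution $\lambda_0$. A generic pair has this property. The deflated system of \cite{LVZ06} is
\[
g(X,\lambda)=\bigl(f(X),\ Df(X)R\lambda,\ \bb^\top\lambda-1\bigr).
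\]
It vanishes at $(\xi,\lambda_0)$. With $v_0=R\lambda_0\in\ker A$, its derivative there is
\begin{equation}\label{eq:Dg}
(w,\mu)\longmapsto\bigl(Aw,\ H(v_0,w)+AR\mu,\ \bb^\top\mu\bigr).
\end{equation}

\begin{defi}
The singular zero $\xi$ is \emph{deflation-one} if \eqref{eq:Dg} is injective for a generic pair $(R,\bb)$.
\end{defi}

Since $\lambda_0$ is rational in $(R,\bb)$, it is equivalent to require injectivity for one pair as above. We do not need to assume that $\xi$ is isolated.

\section{A criterion for deflation-one singularity}\label{sec:char}

For every $v\in\CC^n$, put
\[
\opT(v)=A+QH(v,\cdot),\qquad \beta(v)=\min_{\|w\|=1}\|\opT(v)w\|,\qquad p(v)=\det\opT(v).
\]
The function $\beta$ is continuous, and it is positive exactly where $p\neq0$. The polynomial $p$ is homogeneous of degree $\kappa$, because $\opT(tv)=(I-Q+tQ)\opT(v)$.

\begin{lem}\label{lem:char}
The map \eqref{eq:Dg} is injective if and only if $p(v_0)\ne0$. In particular, if $\xi$ is deflation-one, then $\beta(v)>0$ for almost all $v\in\ker A$.
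\end{lem}

\begin{proof}
As $\lambda_0$ is unique, the map $\mu\mapsto(AR\mu,\bb^\top\mu)$ is injective. By dimension, it is a bijection onto $\im A\times\CC$. So \eqref{eq:Dg} has a nonzero kernel exactly when some $w\ne0$ satisfies $Aw=0$ and $H(v_0,w)\in\im A$. These two conditions say that $\opT(v_0)w=0$, since $Aw$ and $QH(v_0,w)$ are orthogonal. Finally, a polynomial that is nonzero at $v_0\in\ker A$ is nonzero almost everywhere on $\ker A$.
\end{proof}

The same description of $\ker\opT(v)$ shows that $\beta(v)>0$ exactly when $QH(v,\cdot)$ is injective on $\ker A$. For $v\in\ker A$ this restriction is the matrix called $\opB(\xi)$ in \cite{LLZ23}. Thus our nondegenerate directions are the same as theirs.

\begin{exm}\label{exm:run}
Let $f=[X_1^2-X_1^3+X_2^3,\ X_2^2]^\top$ and $\xi=0$. Then $A=0$, $Q=I$ and $\opT(v)=\diag(2v_1,2v_2)$, so $\beta(v)=2\min\{|v_1|,|v_2|\}$. Lemma~\ref{lem:char} with $R=[1,1]^\top$ and $\bb=1$ shows that $\xi$ is deflation-one.
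\end{exm}

\section{The two-step Newton's method}\label{sec:newton}

\begin{ass}\label{ass}
The point $\xi$ is a deflation-one singular zero of $f$. The tolerance $\tau>0$ is smaller than every nonzero singular value of $A$. The approximation $x$ satisfies $\epsilon=\|x-\xi\|\le r$, where $r\in(0,1)$ is a sufficiently small radius depending only on $f$, $\xi$ and $\tau$.
\end{ass}

The condition on $\tau$ makes the numerical rank correct, which is also required in \cite[Remark 15]{LLZ23}. From now on, $\bigO(t)$ denotes a quantity of norm at most $Kt$, where $K$ depends only on $f$, $\xi$ and $\tau$.

\subsection{Perturbations}
Take any singular value decomposition
\begin{equation}\label{eq:svd}
Df(x)=U_1\Sigma_1V_1^*+U_2\Sigma_2V_2^*,
\end{equation}
where $[U_1,U_2]$ and $[V_1,V_2]$ are unitary and $\Sigma_1$ holds the singular values greater than $\tau$. Thus $\|\Sigma_1^{-1}\|\le1/\tau$. Since $Df(x)=A+\bigO(\epsilon)$ and $r$ is small, Weyl's inequality shows that $\Sigma_1$ has size $n-\kappa$ and that $\Sigma_2=\bigO(\epsilon)$. Hence
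\begin{equation}\label{eq:A}
A=U_1\Sigma_1V_1^*+\bigO(\epsilon).
\end{equation}
Multiplying \eqref{eq:A} by $V_2$ on the right, or by $Q$ on the left and $V_1\Sigma_1^{-1}$ on the right, gives
\begin{equation}\label{eq:small}
AV_2=\bigO(\epsilon),\qquad QU_1=\bigO(\epsilon).
\end{equation}
If $\kappa=n$, the blocks with index $1$ are empty, and products containing them are zero.

\begin{alg}[Lee, Li and Zhi \cite{LLZ23}]\label{alg}
Given $f$, $x$ and $\tau$, compute \eqref{eq:svd} and proceed as follows.
\begin{enumerate}
\item Set $x'=x-V_1\Sigma_1^{-1}U_1^*f(x)$.
\item Choose a unit vector $v\in\im V_2$, form the square matrix $\opB'=U_2^*D^2f(x')(v,V_2\,\cdot)$, and solve $\opB'\bd=-U_2^*Df(x')v$. Return $x''=x'+V_2\bd$.
\end{enumerate}
\end{alg}

When the algorithm is iterated from $x_0$, we write $x_{k+1}=x_k''$ and $\epsilon_k=\|x_k-\xi\|$.

\subsection{Quadratic convergence}

\begin{thm}\label{thm:main}
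Under Assumption~\ref{ass}, there is a constant $C>0$, depending only on $f$, $\xi$ and $\tau$, with the following properties.
\begin{enumerate}
\item For every unit vector $v\in\im V_2$ with $\beta(v)>C\epsilon$, the matrix $\opB'$ is invertible and $\|x''-\xi\|\le C\epsilon^2/\beta(v)$.
\item Let $m>0$ and $\epsilon_0\le\min\{r,m/(2C)\}$. If each iteration uses a direction with $\beta(v)\ge m$, then all iterates are defined, and for every $k\ge0$,
\[
\epsilon_{k+1}\le \frac Cm\,\epsilon_k^2\qquad\text{and}\qquad \epsilon_k\le2^{1-2^k}\epsilon_0 .
\]
\end{enumerate}
\end{thm}

The theorem follows from the next lemma, in which $\bd$ need not solve the linear system and need not be small.

\begin{lem}\label{lem:key}
Under Assumption~\ref{ass}, there is $K>0$, depending only on $f$, $\xi$ and $\tau$, such that for every unit vector $v\in\im V_2$ and every $\bd\in\CC^\kappa$, the error $e=x'+V_2\bd-\xi$ satisfies
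\[
\|\opT(v)e\|\le\|\opB'\bd+U_2^*Df(x')v\|+K(\epsilon^2+\epsilon\|e\|).
\]
\end{lem}

\begin{proof}
The two steps of the algorithm control the two terms of $\opT(v)e=Ae+QH(v,e)$.

Taylor's formula at $x$ gives $f(x)=Df(x)(x-\xi)+\bigO(\epsilon^2)$. Since $\Sigma_1^{-1}U_1^*Df(x)=V_1^*$, we get
\[
x'-\xi=(I-V_1V_1^*)(x-\xi)+\bigO(\epsilon^2).
\]
Therefore $x'-\xi=\bigO(\epsilon)$ and $V_1^*e=\bigO(\epsilon^2)$. By \eqref{eq:A},
\begin{equation}\label{eq:first}
Ae=\bigO(\epsilon^2+\epsilon\|e\|).
\end{equation}

Put $y=Df(x')v+D^2f(x')(v,V_2\bd)$, so that $U_2^*y=\opB'\bd+U_2^*Df(x')v$. Taylor's formula at $x'$ gives $Av=Df(x')v+D^2f(x')(v,\xi-x')+\bigO(\epsilon^2)$. Subtracting this from $y$ and using $D^2f(x')=H+\bigO(\epsilon)$, we get
\begin{equation}\label{eq:y}
y=Av+H(v,e)+\bigO(\epsilon^2+\epsilon\|e\|).
\end{equation}
By the first estimate in \eqref{eq:small}, this implies $y=\bigO(\epsilon+\|e\|)$. By the second, $QU_1U_1^*y=\bigO(\epsilon^2+\epsilon\|e\|)$. Now apply $Q$ to \eqref{eq:y}. Since $QA=0$ and $y=U_1U_1^*y+U_2U_2^*y$,
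\begin{equation}\label{eq:second}
QH(v,e)=QU_2U_2^*y+\bigO(\epsilon^2+\epsilon\|e\|).
\end{equation}
Add \eqref{eq:first} and \eqref{eq:second}, and use $\|QU_2\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C=2K$. If $\beta(v)>C\epsilon$, then $K\epsilon\|e\|\le\beta(v)\|e\|/2$. Since $\beta(v)\|e\|\le\|\opT(v)e\|$, Lemma~\ref{lem:key} gives
\[
\beta(v)\,\|x'+V_2\bd-\xi\|\le2\,\|\opB'\bd+U_2^*Df(x')v\|+C\epsilon^2\qquad\text{for all }\bd\in\CC^\kappa .
\]
The right side is constant on $\ker\opB'$, whereas the left side is unbounded on any nonzero subspace. So $\opB'$ is invertible. For the vector $\bd$ computed by the algorithm, the inequality reads $\beta(v)\|x''-\xi\|\le C\epsilon^2$. This proves (1).

For (2), suppose that $\epsilon_k\le2^{1-2^k}\epsilon_0$, as is true for $k=0$. Then $\epsilon_k\le r$ and $C\epsilon_k/m\le2^{-2^k}<1$. So (1) applies and gives $\epsilon_{k+1}\le(C/m)\epsilon_k^2\le2^{1-2^{k+1}}\epsilon_0$.
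\end{proof}

\subsection{Random directions}
The algorithm cannot evaluate $\beta$, since $\xi$ is unknown. We check that choosing the direction at random makes this unnecessary.

\begin{cor}\label{cor:random}
Let $f$, $\xi$ and $\tau$ be as in Assumption~\ref{ass}.
\begin{enumerate}
\item For almost every $h\in\CC^n$, Algorithm~\ref{alg} with $v=V_2V_2^*h/\|V_2V_2^*h\|$ at each iteration converges quadratically to $\xi$ from every point of a neighborhood of $\xi$. The neighborhood and the constant may depend on $h$.
\item Suppose that each iteration draws $v$ afresh, uniformly from the unit sphere of $\im V_2$. For every $\eta\in(0,1)$ there is $r_\eta>0$ such that, if $\epsilon_0\le r_\eta$, then with probability at least $1-\eta$ all iterates are defined and $\epsilon_k\le2^{1-2^k}\epsilon_0$ for every $k$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Write $h=h_0+A^*a$ with $h_0\in\ker A$. As $x\to\xi$, we have $V_2^*A^*a\to0$ by \eqref{eq:small}, and $V_1^*h_0=\Sigma_1^{-1}U_1^*Df(x)h_0\to0$. Hence $V_2V_2^*h\to h_0$. For almost every $h$, Lemma~\ref{lem:char} gives $p(h_0)\ne0$, and then $\beta(v)\to\beta(h_0/\|h_0\|)>0$. So $\beta(v)$ has a positive lower bound near $\xi$, and Theorem~\ref{thm:main}(2) applies.

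(2) We use the usual way of bounding the small values of a polynomial, by factoring it along lines. By the proof of (1), for $x$ near $\xi$ the space $\im V_2$ contains a unit vector $u$ with $|p(u)|$ bounded below independently of $x$. Realize $v$ as $z/\|z\|$ with $z$ uniform in the unit ball of $\im V_2$, and write $z=tu+w$ with $w\perp u$. By homogeneity,
\[
|p(v)|\ge|p(tu+w)|=|p(u)|\prod_{i=1}^{\kappa}|t-t_i(w)|,
\]
where the $t_i(w)$ are the roots in $t$. For each $w$, the values of $t$ within distance $s$ of a root cover an area of at most $\kappa\pi s^2$. The unit ball of $\CC^\ell$ has volume $\pi^\ell/\ell!$, so by Fubini's theorem $t$ is this close to a root with probability at most $\kappa^2s^2$. Also $|p(v)|\le\beta(v)\|\opT(v)\|^{n-1}$, and $\opT$ is bounded on the unit sphere. Thus there is $c>0$ such that, for all $x$ near $\xi$ and all $s>0$,
\begin{equation}\label{eq:tail}
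\Pr\bigl[\beta(v)<cs^\kappa\bigr]\le\kappa^2s^2 .
\end{equation}

Put $s_k=2^{-k-1}\sqrt\eta/\kappa$ and $m_k=cs_k^\kappa=2^{-\kappa k}m_0$. Choose $r_\eta\le\min\{r,\,2^{-\kappa-1}m_0/C\}$ so that \eqref{eq:tail} holds for $\epsilon\le r_\eta$. As long as the direction at each iteration $k$ satisfies $\beta(v)\ge m_k$, we have
\[
\epsilon_k\le2^{1-2^k-\kappa k}\epsilon_0 .
\]
Indeed, this bound implies $C\epsilon_k/m_k\le2^{-2^k-\kappa}$, and Theorem~\ref{thm:main}(1) then gives the bound for $k+1$. By \eqref{eq:tail}, the probability that $\beta(v)\ge m_k$ first fails at iteration $k$ is at most $\kappa^2s_k^2$. These bounds sum to $\eta/3$.
\end{proof}

\subsection{An example}
The qualifications on the direction are forced by the algorithm itself.

\begin{exm}[Example~\ref{exm:run} continued]\label{exm:sharp}
Take $\tau=1/2$ and $x=[0,\epsilon]^\top$ with $\epsilon>0$ small. Then $x'=x$, and the correction $d=x''-x$ solves
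\[
2v_1d_1+6\epsilon v_2d_2=-3\epsilon^2v_2,\qquad 2v_2d_2=-2\epsilon v_2 .
\]
This system is singular if $v_1v_2=0$. Otherwise
\[
x''=\Bigl[\frac{3v_2}{2v_1}\,\epsilon^2,\ 0\Bigr]^\top .
\]
For a unit vector with $0<|v_1|\le|v_2|$, we get $\|x''-\xi\|\ge2\epsilon^2/\beta(v)$. So the estimate in Theorem~\ref{thm:main}(1) is attained up to a constant factor, and no constant independent of $v$ can replace $C/\beta(v)$.

Moreover, however small $\epsilon$ is, a uniformly random $v$ sends $x''$ into any given neighborhood of the other zero $[1,0]^\top$ with positive probability. On the axis $X_2=0$ near that zero, the algorithm reduces to the scalar Newton iteration for $X_1^2-X_1^3$, which converges to $1$. Hence Corollary~\ref{cor:random}(2) fails for $\eta=0$.
\end{exm}

\section{Conclusion and possible extensions}\label{sec:concl}

The 2-factor operator does for the two-step Newton's method what the Jacobian does for the classical one. The proof of Theorem~\ref{thm:main} uses analyticity only through the Lipschitz continuity of $D^2f$, so it also applies to real systems with that much smoothness. Two questions raised in \cite{LLZ23} are not settled here.

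\begin{description}
\item[Certified convergence] Our constants depend on data at the unknown zero. A criterion in the style of Smale's $\alpha$-theory would have to use data at $x$ alone.
\item[Further deflation steps] The operator $\opT(v)$ has higher-order analogues, the $p$-factor operators \cite{BBL25}. We do not know whether they lead to an equally short analysis for zeros that need several deflations.
\end{description}

\end{document}
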